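# A Short Proof that Black-Scholes Pricing is Asymptotically Minimax Optimal for Convex Lipschitz Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Bartlett, Frongillo and Wibisono studied a game in which an Investor hedges an option against an adversary who has a budget of squared returns and a cap $\zeta$ on each return. For convex, Lipschitz, eventually linear payoffs, they proved that the value of the game tends to the Black-Scholes price as $\zeta\to0$, provided there are enough rounds to spend the budget. We give a short, self-contained proof in which the lower and upper bounds both come from one Taylor estimate for the European call. Under the same assumptions, the proof improves their error bound from $O(\zeta^{1/4})$ to $O(\zeta\log(1/\zeta))$. We also show that the convergence, without a rate, holds for every convex Lipschitz payoff.

## 1 Introduction

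The seller of a European option owes an amount that depends on the price of an asset at a future date, and can offset this liability by trading the asset in the meantime. Black and Scholes [6] computed the cost of doing so when the price is a geometric Brownian motion. DeMarzo, Kremer and Mansour [9] studied the cost when an adversary chooses the prices. Abernethy, Frongillo and Wibisono [2] recovered the Black-Scholes price as the limiting value of one such game, without an explicit strategy for the Investor. Lam and Liu [11] treated a variant in which each return lies in a set prescribed in advance.

Our subject is the theorem of Abernethy, Bartlett, Frongillo and Wibisono [1], in which the adversary may divide a total variance budget among the rounds as it likes, subject to a cap on jumps. Theirs is the only proof of this theorem that we know. Its lower bound uses the Lindeberg central limit theorem and a uniform integrability argument. Its upper bound telescopes the one-round errors of the Black-Scholes hedge, with separate estimates for early and late rounds. Most of the effort goes into bounding the second, third and fourth derivatives of the price of a general option.

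We keep the hedge and the telescoping sum of [1]. Three observations remove most of the remaining work.

1. **The hedging error is linear in the payoff**, although the value of the game is not. A convex payoff is an affine function plus a mixture of calls, so we only differentiate the explicit price of one call. This replaces the convolution formulae and comparison functions of [1, Appendix D].
2. **One estimate covers every round.** When we expand separately in the price and in the budget, the weight in Taylor's integral remainder absorbs the singularity at expiry. The errors then sum to at most a single elementary integral.
3. **The estimate is two-sided, so it also gives the lower bound.** By choosing the sign of each return, the adversary makes every departure from the Black-Scholes hedge unprofitable. No limit theorem is needed.

The tools are classical. For the representation of payoffs by calls, see Carr and Madan [7]. Pathwise analysis of hedging by Taylor expansion goes back to Föllmer [10] and Bick and Willinger [5]. Shafer and Vovk [13] use it in discrete-time games, following Lindeberg's method. Armstrong and Das [3] recently gave an elementary account for a fixed continuous path as the mesh tends to zero, whereas here the bound must be uniform over all plays. The use of realized variance as a clock appears in Bick [4] and in Mykland's conservative hedge for convex payoffs [12]. Our adversary moves on a binomial tree, as in Cox, Ross and Rubinstein [8], with the same step size as the random adversary of [1].

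## 2 The Black-Scholes Formula

Throughout, the payoff $g:[0,\infty)\to\mathbb R$ is convex and $L$-Lipschitz. Except in Section 7, we also assume, as in [1], that $g$ is *$K$-linear*, meaning affine on $[K,\infty)$ for some $K>0$.

Let $Z$ be a standard Gaussian with density $\phi$ and distribution function $\Phi$, and let $G(c)=\exp(\sqrt c\,Z-c/2)$, so that $\mathbb E[G(c)]=1$. The Black-Scholes price at asset price $S>0$ and total variance $c\ge0$ is
$$U(S,c)=\mathbb E[g(S\cdot G(c))].$$
The function $U$ is continuous and $U(S,0)=g(S)$. Subscripts $S$ and $c$ denote partial derivatives.

We write $C$ in place of $U$ for the call with unit strike, $g(x)=(x-1)^+$. For $c>0$, integrating over the event $\{Z\ge-d\}$ gives
$$C(S,c)=S\,\Phi(d+\sqrt c)-\Phi(d),\qquad d=\frac{\log S-c/2}{\sqrt c}.$$
Since $S\phi(d+\sqrt c)=\phi(d)$, differentiation yields
$$C_S=\Phi(d+\sqrt c),\qquad C_c=\tfrac12S^2C_{SS}=\frac{\phi(d)}{2\sqrt c}.\tag{1}$$

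## 3 The Minimax Hedging Game

Fix an initial price $S_0=S>0$, a budget $c_0=c>0$ and a jump cap $\zeta\in(0,1)$. In each round $m=1,\dots,n$:

1. The Investor places $\Delta_m\in\mathbb R$ dollars in the asset.
2. Nature sees $\Delta_m$ and chooses a return $r_m$ with $|r_m|\le\min\{\zeta,\sqrt{c_{m-1}}\}$.
3. The price becomes $S_m=S_{m-1}(1+r_m)$ and the budget becomes $c_m=c_{m-1}-r_m^2$.

The Investor minimizes, and Nature maximizes, the *regret* $g(S_n)-\sum_m\Delta_mr_m$. The value of the game is
$$V^{(n)}_\zeta(S,c)=\inf_{\Delta_1}\sup_{r_1}\cdots\inf_{\Delta_n}\sup_{r_n}\Big\{g(S_n)-\sum_{m=1}^n\Delta_mr_m\Big\}.$$
This is the recursive definition in [1], written out in full. The *Black-Scholes hedge* is the strategy
$$\Delta_m^*=S_{m-1}\,U_S(S_{m-1},c_{m-1}),$$
with $\Delta_m^*=0$ if $c_{m-1}=0$.

## 4 Asymptotic Results

The following is the main theorem of [1].

**Theorem 1.** *Let $g$ be convex, $L$-Lipschitz and $K$-linear, and let $S,c>0$. Suppose that $\zeta_n\to0$ and that $n\zeta_n^2\ge c$ for all large $n$ (as holds when $\liminf_n n\zeta_n^2>c$). Then*
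$$\lim_{n\to\infty}V^{(n)}_{\zeta_n}(S,c)=U(S,c).$$

We prove it through explicit lower and upper bounds, with error term
$$\delta(\zeta)=8LK\,(1+\sqrt c)\;\zeta\log\Big(1+\frac{\sqrt c}{\zeta}\Big).$$
Note that $\delta(\zeta)\to0$ as $\zeta\to0$. Both bounds rest on the next lemma, which says that the Black-Scholes hedge tracks $U$ along every play. It is proved in Appendices A and B.

**Lemma 2.** *If $\zeta\le1/4$, then for every $n$ and every admissible sequence $r_1,\dots,r_n$,*
$$\Big|\,U(S_n,c_n)-U(S,c)-\sum_{m=1}^n\Delta_m^*r_m\Big|\le\delta(\zeta).$$

## 5 Lower Bound

**Theorem 3.** *If $\rho:=\sqrt{c/n}\le\min\{\zeta,1/4\}$, then $V^{(n)}_\zeta(S,c)\ge U(S,c)-\delta(\rho)$.*

*Proof.* Nature plays $r_m=\rho$ if $\Delta_m\le\Delta_m^*$, and $r_m=-\rho$ otherwise. These moves are admissible, and $\Delta_mr_m\le\Delta_m^*r_m$ in every round. They also leave $c_n=0$, so $g(S_n)=U(S_n,c_n)$. By Lemma 2 with cap $\rho$, whatever the Investor does,
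$$g(S_n)-\sum_m\Delta_mr_m\ \ge\ U(S_n,c_n)-\sum_m\Delta_m^*r_m\ \ge\ U(S,c)-\delta(\rho).\qquad\square$$

## 6 Upper Bound

**Theorem 4.** *If $\zeta\le1/4$, then for every $n$ the Black-Scholes hedge has regret at most $U(S,c)+\delta(\zeta)$ on every play. In particular, $V^{(n)}_\zeta(S,c)\le U(S,c)+\delta(\zeta)$.*

*Proof.* Jensen's inequality gives $g(S_n)\le U(S_n,c_n)$. By Lemma 2,
$$g(S_n)-\sum_m\Delta_m^*r_m\ \le\ U(S_n,c_n)-\sum_m\Delta_m^*r_m\ \le\ U(S,c)+\delta(\zeta).\qquad\square$$

*Proof of Theorem 1.* For all large $n$, Theorems 3 and 4 give
$$-\delta\big(\sqrt{c/n}\big)\le V^{(n)}_{\zeta_n}(S,c)-U(S,c)\le\delta(\zeta_n),$$
and both ends tend to zero. $\square$

**Remark.** Theorem 4 contains the explicit bound of [1], whose error term is $(18c+8/\sqrt{2\pi})LK\zeta^{1/4}$ for $\zeta\le1/16$. For such $\zeta$, we use $\log(1+u)\le\sqrt u$ and then the AM-GM inequalities $4c^{1/4}\le8c+\frac32$ and $4c^{3/4}\le3c+1$ to get
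$$\delta(\zeta)\le4\big(c^{1/4}+c^{3/4}\big)LK\zeta^{1/4}\le\big(11c+\tfrac52\big)LK\zeta^{1/4}.$$

## 7 Payoffs That Are Not Eventually Linear

**Corollary 5.** *Theorem 1 holds for every convex Lipschitz payoff $g$.*

*Proof.* Let $g'$ be the right derivative of $g$. Let $g_K$ agree with $g$ on $[0,K]$ and continue with slope $g'(K)$. Then
$$g_K(x)\le g(x)\le g_K(x)+\eta_Kx,\qquad\text{where }\eta_K=\sup g'-g'(K)\to0\text{ as }K\to\infty.$$
Both $U$ and $V^{(n)}_\zeta$ are monotone in the payoff, and adding $\eta x$ to the payoff adds $\eta S$ to each. For $V^{(n)}_\zeta$, this follows from $S_n=S+\sum_mS_{m-1}r_m$ on shifting $\Delta_m$ by $\eta S_{m-1}$. Theorem 1 for $g_K$ therefore gives $\limsup_n|V^{(n)}_{\zeta_n}(S,c)-U(S,c)|\le\eta_KS$ for the payoff $g$. Now let $K\to\infty$. $\square$

## A Proof of Lemma 2

Following [1], define the one-round error
$$\epsilon_r(S,c)=U(S+Sr,\,c-r^2)-U(S,c)-rS\,U_S(S,c).$$
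We use the following estimate, proved in Appendix B.

**Lemma 6.** *For all $S,c>0$ and $|r|\le\min\{1/4,\sqrt c\}$,*
$$|\epsilon_r(S,c)|\le2LK\,(1+\sqrt c)\,\frac{|r|^3}{c}.$$

*Proof of Lemma 2.* Nothing changes once the budget is zero, so we may assume $c_{m-1}>0$ for all $m\le n$. By telescoping, the quantity to be bounded is $|\sum_m\epsilon_{r_m}(S_{m-1},c_{m-1})|$.

Since $|r_m|$ is at most both $\zeta$ and $\sqrt{c_{m-1}}$, it is at most their harmonic mean. That is,
$$\frac{|r_m|}{c_{m-1}}\le w(c_{m-1}),\qquad\text{where } w(t)=\frac{2\zeta}{\sqrt t\,(\sqrt t+\zeta)}.$$
As $w$ is decreasing and $r_m^2=c_{m-1}-c_m$,
$$\sum_m\frac{|r_m|^3}{c_{m-1}}\le\sum_m(c_{m-1}-c_m)\,w(c_{m-1})\le\int_0^cw(t)\,dt=4\zeta\log\Big(1+\frac{\sqrt c}{\zeta}\Big).$$
Lemma 6 and $c_{m-1}\le c$ complete the proof. $\square$

## B Proof of Lemma 6

### B.1 Reduction to the Call

The right derivative $g'$ is nondecreasing, takes values in $[-L,L]$, and is constant on $[K,\infty)$. Hence $\mu=dg'$ is a positive measure on $(0,K]$ of mass at most $2L$, and
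$$g(x)=g(0)+g'(0)\,x+\int(x-k)^+\,\mu(dk).$$
Substituting $x=S\cdot G(c)$ and taking expectations gives
$$U(S,c)=g(0)+g'(0)\,S+\int k\,C(S/k,c)\,\mu(dk).$$
We may differentiate in $S$ under the integral, because $0\le C_S\le1$. The affine part contributes no error. So, writing $\epsilon^C_r$ for the one-round error of $C$,
$$\epsilon_r(S,c)=\int k\,\epsilon_r^C(S/k,c)\,\mu(dk).$$
Since $\int k\,\mu(dk)\le2LK$, it suffices to prove that, for all $S>0$,
$$|\epsilon^C_r(S,c)|\le(1+\sqrt c)\,\frac{|r|^3}{c}.\tag{2}$$

### B.2 Calculation for the Call

We differentiate (1) once more, using $d_S=1/(S\sqrt c)$ and $d_c=-(d+\sqrt c)/(2c)$:
$$S^3C_{SSS}=\frac{\phi'(d)-2\sqrt c\,\phi(d)}{c},\qquad S\,C_{Sc}=\frac{\phi'(d)}{2c},\qquad C_{cc}=\frac{\phi''(d)-\sqrt c\,\phi'(d)}{4c^{3/2}}.$$
Each of $|\phi|,|\phi'|,|\phi''|$ is at most $1/2$. Hence, for all $S,c>0$,
$$|S^3C_{SSS}|\le\frac{1+\sqrt c}{c},\qquad|S\,C_{Sc}|\le\frac1{4c},\qquad|C_{cc}|\le\frac{1+\sqrt c}{8c^{3/2}}.\tag{3}$$

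By continuity of $C$, it is enough to prove (2) when $r^2<c$. Put $y=S+Sr$. By Taylor's theorem there are $x_1,x_2$ between $S$ and $y$ such that
$$\begin{aligned}
C(y,c-r^2)&=C(y,c)-r^2C_c(y,c)+r^4\int_0^1(1-\theta)\,C_{cc}(y,c-\theta r^2)\,d\theta,\\
C(y,c)&=C+rS\,C_S+\tfrac12r^2S^2C_{SS}+\tfrac16r^3S^3C_{SSS}(x_1,c),\\
C_c(y,c)&=C_c+rS\,C_{Sc}(x_2,c),
\end{aligned}$$
where omitted arguments are $(S,c)$. Substitute the last two lines into the first. The terms of order $r^2$ cancel by (1), leaving
$$\epsilon^C_r(S,c)=\tfrac16r^3S^3C_{SSS}(x_1,c)-r^3S\,C_{Sc}(x_2,c)+r^4\int_0^1(1-\theta)\,C_{cc}(y,c-\theta r^2)\,d\theta.$$
Now apply (3). We have $S/x_i\le4/3$, $(1-\theta)c\le c-\theta r^2\le c$, and $r^4\le|r|^3\sqrt c$. Therefore
$$|\epsilon^C_r(S,c)|\le(1+\sqrt c)\,\frac{|r|^3}{c}\left[\frac16\Big(\frac43\Big)^3+\frac14\cdot\frac43+\frac18\int_0^1\frac{d\theta}{\sqrt{1-\theta}}\right].$$
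The bracket equals $\frac{32}{81}+\frac13+\frac14<1$. This proves (2), and with it Lemma 6. $\square$
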